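\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\W}{\mathring{W}{}_1^1(-1,1)}
\newcommand{\I}{\mathcal{I}}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}

\title{On a direct proof of the P\'olya--Szeg\H{o} inequality with variable exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\section*{Abstract}

We give a short self-contained proof, free of any approximation of functions, of the
Bankevich--Nazarov criterion for the P\'olya--Szeg\H{o} inequality with variable exponent.

MSC classes: 26D10, 49K05

}

\section{Introduction}

Let $u\in\W$ be nonnegative; thus $u$ is absolutely continuous on $[-1,1]$ and $u(\pm1)=0$.
Its symmetrization $u^*$ is obtained by replacing each set $\{u>t\}$ with the centered
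interval of the same measure $\mu(t)=|\{u>t\}|$:
$$
u^*(x)=\big|\{t>0:\ \mu(t)>2|x|\}\big|,\qquad x\in[-1,1].
$$
The function $u^*$ is even and nonincreasing on $[0,1]$, with $u^*(0)=\max u$ and $u^*(1)=0$.
It is equimeasurable with $u$: the preimages of any interval under $u$ and $u^*$ have
the same measure.

According to the classical P\'olya--Szeg\H{o} principle, symmetrization does not increase
$\int|u'|^p\,dx$ when $p\ge1$ is constant; \cite{Tal} surveys the subject.
Weighted versions are due to Brock \cite{Br} and to Bankevich and Nazarov \cite{BN-CV}.
In \cite{BN} (see also the announcement \cite{B}) the latter authors studied the functional
$$
\I(u)=\int\limits_{-1}^1\big(1+|u'(x)|^2\big)^{\frac{p(x)}2}dx,
$$
where $p\ge1$ is continuous on $[-1,1]$. Their main result is the following criterion.
{\it The inequality
\begin{equation}
\label{PS}
\I(u^*)\le\I(u)
\end{equation}
is valid for all nonnegative $u\in\W$ if and only if $p$ is even and the function
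$$
K(s,x)=s\,(1+s^{-2})^{\frac{p(x)}2}
$$
is jointly convex on $(0,\infty)\times[-1,1]$.}

Sufficiency is established in \cite{BN} in two stages. Piecewise linear functions are handled
by changing variables on all their monotone branches. The general case then relies on three
outside results: density of step functions in $L^{p(x)}$, Brock's theorem on weak convergence
of symmetrizations in $W_1^1$, and Tonelli's semicontinuity theorem. Recent work on weighted
inequalities \cite{BCFM} also passes through piecewise linear functions.

We dispense with both stages and work with an arbitrary $u$ from the start. Between any two
levels, $u$ has an interval of ascent and an interval of descent. Jensen's inequality on these
two intervals bounds a difference quotient of $u^*$, and it remains to integrate.
The only other tool is Lebesgue's theorem: a nondecreasing function $E:[0,1]\to\Real$ is
differentiable a.e., and $\int_0^1E'\le E(1)-E(0)$. We do not use the coarea formula or the
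classical P\'olya--Szeg\H{o} inequality, and the absolute continuity of $u^*$ is proved
along the way.

Several ideas are borrowed. The trapezoidal test functions, the function $M$ below, and the
use of its convexity at the two outermost crossings of a level come from \cite{BN}.
Selecting an interval on which $u$ passes from one level to another is a known device for
functionals independent of $x$; the closest instance we know is in Barza and Lind
\cite[Lemma~2.3 and Proposition~3.2]{BL}. Absolute continuity of rearrangements is classical,
see Ryff \cite{Ryff}, and differentiation of the energy of superlevel sets is familiar from
Talenti's work \cite{Tal76}. Our contribution is to combine these ideas in the
finite-difference estimate (\ref{layer}), which holds for every $u$ and so makes
approximation unnecessary.

Throughout the paper we write
$$
F(x,\xi)=(1+\xi^2)^{\frac{p(x)}2}-1,\qquad M(s,x)=sF(x,1/s)=K(s,x)-s.
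$$
Then $\I(u)-2=\int_{-1}^1F(x,u')\,dx$, and $M$ is convex exactly when $K$ is.
The function $F$ is continuous and nonnegative, it is even and convex in $\xi$, and $F(x,0)=0$.

There are three more sections. Section~2 treats the necessity part of the criterion
\cite[Theorem~2]{BN}. Section~3, which is independent of it, treats the sufficiency part
\cite[Theorem~3]{BN}. Section~4 records what the same proofs give for other integrands.

\section{Necessary conditions}

In \cite{BN}, evenness of $p$ is derived from a separate result, \cite[Lemma~10]{BN-CV}.
A telescoping sum is enough.

\begin{thm}
\label{necessary}
If {\rm(\ref{PS})} is true for all nonnegative piecewise linear $u\in\W$, then $K$ is jointly
convex and $p$ is even and convex.
\end{thm}

\begin{proof}
Given $-1<x_1<x_2<1$ and $s_1,s_2>0$, put $r=\frac{x_2-x_1}2$ and $s=\frac{s_1+s_2}2$.
Let $u$ be the trapezoidal function of small height $\eps$ with top over $[x_1,x_2]$ and base
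$[x_1-s_1\eps,\,x_2+s_2\eps]$. Then $u^*$ is trapezoidal with top over $[-r,r]$ and base
$[-r-s\eps,\,r+s\eps]$. As $\eps\to0$, the inequality
$(\I(u)-2)/\eps\ge(\I(u^*)-2)/\eps$ becomes
\begin{equation}
\label{twoPoint}
M(s_1,x_1)+M(s_2,x_2)\ge M(s,r)+M(s,-r).
\end{equation}
By symmetry in the indices and by continuity, (\ref{twoPoint}) holds for all $x_1,x_2\in[-1,1]$.

Let $f=M(1,\cdot)=2^{p/2}-1$, $x\in[-1,1]$ and $h=x/n$. With $s_1=s_2=1$, $x_1=-(k+1)h$ and
$x_2=(k-1)h$, inequality (\ref{twoPoint}) reads
$$
f(-(k+1)h)-f(-kh)\ge f(kh)-f((k-1)h),\qquad k=1,\dots,n-1.
$$
Summation over $k$ gives $f(-x)-f(-h)\ge f(x-h)-f(0)$. Letting $n\to\infty$, we get
$f(-x)\ge f(x)$ for every $x\in[-1,1]$. Hence $f$ is even, and so is $p$.

Now (\ref{twoPoint}) with $-x_1$ in place of $x_1$ says that $M$ is midpoint convex.
Being continuous, $M$ is convex. Therefore so are $K$ and
$p=\lim\limits_{s\to\infty}2sM(s,\cdot)$.
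\end{proof}

\section{Proof of the inequality $\I(u^*)\le\I(u)$}

For a nonnegative $u\in\W$ and $0\le y<z\le1$, consider the layer
$$
S(y,z)=\{x\in[-1,1]:\ u^*(z)<u(x)<u^*(y)\}.
$$

\begin{lm}
\label{cross}
We have $|S(y,z)|\le2(z-y)$. If $\delta:=u^*(y)-u^*(z)>0$, then $S(y,z)$ contains open
intervals $J_1$, $J_2$ such that
$$
\int\limits_{J_1}u'\,dx=\delta,\qquad \int\limits_{J_2}u'\,dx=-\delta,\qquad
\inf J_2-\sup J_1\ge2y.
$$
\end{lm}

\begin{proof}
Put $a=u^*(z)$, $b=u^*(y)$. Since $\{a<u^*<b\}\subset\{y<|x|<z\}$ and
$\{u^*\ge b\}\supset[-y,y]$, equimeasurability gives
$$
|S(y,z)|\le2(z-y),\qquad |\{u\ge b\}|\ge2y.
$$
If $\delta>0$, then $u(\pm1)=0\le a<b\le\max u$. Let $\beta_1$ and $\beta_2$ be the first and
the last points where $u=b$. Outside $[\beta_1,\beta_2]$ we have $u<b$, so
$\beta_2-\beta_1\ge2y$. Let $\alpha_1$ be the last point before $\beta_1$, and $\alpha_2$ the
first point after $\beta_2$, where $u=a$. The intervals $J_1=(\alpha_1,\beta_1)$ and
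$J_2=(\beta_2,\alpha_2)$ are as required.
\end{proof}

\begin{thm}
\label{main}
Let $p$ be even and let $K$ be jointly convex. Then every nonnegative $u\in\W$ satisfies
$u^*\in\W$ and $\I(u^*)\le\I(u)$.
\end{thm}

\begin{proof}
{\bf 1}. By Lemma \ref{cross}, $0\le u^*(y)-u^*(z)\le\int_{S(y,z)}|u'|\,dx$.
Disjoint intervals $(y,z)$ of total length $\ell$ give disjoint layers of total measure at
most $2\ell$. As $u'$ is integrable, $u^*$ is absolutely continuous. Thus $u^*\in\W$.

\medskip
{\bf 2}. We claim that for all $0\le y<z\le1$
\begin{equation}
\label{layer}
\int\limits_{S(y,z)}F(x,u')\,dx\ \ge\ 2(z-y)\,F\Big(y,\frac{u^*(z)-u^*(y)}{z-y}\Big).
\end{equation}
Observe that $M(s,x)$ is nonincreasing in $s$, since it is the slope of the chord of the
convex function $F(x,\cdot)$ over $[0,1/s]$. Being even and convex in $x$, the function $M$ is
also nondecreasing in $|x|$, and hence so is $F$.

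If $u^*(y)=u^*(z)$, the right-hand side of (\ref{layer}) is zero. Otherwise take $\delta$,
$J_1$, $J_2$ from Lemma \ref{cross}, and let $x_i$ be the point of $\overline{J_i}$ nearest to
the origin. By Jensen's inequality,
$$
\int\limits_{J_i}F(x,u')\,dx\ge\int\limits_{J_i}F(x_i,u')\,dx
\ge|J_i|\,F\Big(x_i,\frac{\delta}{|J_i|}\Big)=\delta\,M\Big(\frac{|J_i|}{\delta},x_i\Big).
$$
Adding these two estimates, we find
\begin{align*}
\int\limits_{S(y,z)}F(x,u')\,dx
&\ge\delta\,M\Big(\frac{|J_1|}{\delta},x_1\Big)+\delta\,M\Big(\frac{|J_2|}{\delta},x_2\Big)\\
&\overset{(a)}{\ge}2\delta\,M\Big(\frac{|J_1|+|J_2|}{2\delta},\frac{x_2-x_1}2\Big)
\overset{(b)}{\ge}2\delta\,M\Big(\frac{z-y}{\delta},y\Big).
\end{align*}
In (a) we changed $x_1$ to $-x_1$ by evenness and applied convexity. In (b) we used the
monotonicity of $M$ and the bounds $|J_1|+|J_2|\le2(z-y)$, $x_2-x_1\ge2y$ of
Lemma \ref{cross}. The last expression equals the right-hand side of (\ref{layer}).

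\medskip
{\bf 3}. If $\I(u)=\infty$, there is nothing more to prove. Otherwise the function
$$
E(y)=\int\limits_{\{u>u^*(y)\}}F(x,u')\,dx,\qquad y\in[0,1],
$$
is nondecreasing, and $0\le E\le\I(u)-2<\infty$. The difference $E(z)-E(y)$ is at least the
left-hand side of (\ref{layer}). Dividing by $z-y$ and letting $z\downarrow y$, we obtain
$E'(y)\ge2F(y,(u^*)'(y))$ wherever both derivatives exist, that is, a.e.
Since $p$ and $u^*$ are even, Lebesgue's theorem yields
\[
\I(u^*)-2=2\int\limits_0^1F\big(y,(u^*)'(y)\big)\,dy\le\int\limits_0^1E'(y)\,dy
\le E(1)-E(0)\le\I(u)-2.\qedhere
\]
\end{proof}

\section{On other integrands}

Let $F:[-1,1]\times\Real\to[0,\infty)$ be any continuous function that is even and convex in
$\xi$ and vanishes at $\xi=0$. Then symmetrization does not increase $\int_{-1}^1F(x,u')\,dx$
on nonnegative $u\in\W$ if and only if $M(s,x)=sF(x,1/s)$ is even in $x$ and jointly convex.
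Indeed, Section~3 uses no other properties of $F$, and in Section~2 one only has to apply the
telescoping argument to $f=M(s,\cdot)$ for each $s>0$.

For example, if the inequality holds for $F=|\xi|^{p(x)}$, then $M(s,x)=s^{1-p(x)}$ is minimal
at $x=0$ both for $s=2$ and for $s=\frac12$. So $p$ is constant, which recovers
\cite[Theorem~1]{BN}.

\end{document}
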